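\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\begin{frontmatter}

\title{Matching Reconstruction Error Bounds, up to Logarithmic Factors, for Convex Poisson Inverse Problems using the Square Root of the Jensen-Shannon Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matching upper and lower bounds on the reconstruction error under Poisson noise have been available for particular sensing matrices, signal classes and error measures. General theories cover two extremes: the estimation of one linear functional, and estimation in the information metric of the data. In this paper we determine the minimax error, up to logarithmic factors, for every non-negative flux-preserving sensing matrix, every convex class of non-negative signals and every norm, at all light levels. The answer is a packing radius $\delta$: the largest separation, in the given norm, of $M\ge2$ signals whose measurements fit in a ball of radius $\sqrt{\log M}$ for the square root of the Jensen-Shannon divergence. With $N$ detectors and flux at most $I$, the minimax error lies between $\delta/(C\log 2N)$ and $C\delta\log^2(2+\min(N,I))$, where $C$ is universal. The upper bound is the new part, and shows that Fano's method is nearly tight for all these problems. We deduce that minimax bounds for convex classes transfer from Gaussian to Poisson noise with a logarithmic loss, even far below one photon per detector. Analogous results hold for Gaussian inverse problems over bounded convex sets, and for independent samples from a convex model dominated by a multiple of one of its members. Examples show that convexity, and a logarithmic factor on each side, are needed. Our estimator is randomized, and we do not claim that it is computationally tractable.
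\end{abstract}

\end{frontmatter}

\section{Introduction}
A photon-counting instrument with $N$ detectors observes a signal $x\in\mathbb{R}^m_{\ge0}$ through independent counts
\begin{equation}
y\sim\textrm{Poisson}(\Phi x).
\end{equation}
The sensing matrix $\Phi\in\mathbb{R}^{N\times m}$ of a physical system obeys two constraints \cite{Raginsky}:
\begin{enumerate}
\item Non-negativity: every entry of $\Phi$ is at least $0$.
\item Flux preservation: every column of $\Phi$ sums to at most $1$.
\end{enumerate}
Prior knowledge places $x$ in a class $\X$. Many standard classes are convex. For instance, signals that are compressible in an orthonormal basis $\Psi$ are modelled by
\begin{equation}
\X=\{x\succeq0:\ \|x\|_1\le I,\ \|\Psi^Tx\|_1\le b\},
\label{eq:class}
\end{equation}
and total variation or nuclear norm balls play the same role for images and matrices. Given a norm or seminorm $\|\cdot\|$, the best accuracy that the instrument allows is the \emph{minimax error}
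\begin{equation}
R\triangleq\inf\Big\{\rho:\ \textrm{some estimator $\hat x$ has }\sup_{x\in\X}\Pr\big(\|\hat x-x\|>\rho\big)\le\tfrac14\Big\}.
\label{eq:R}
\end{equation}

Patil, Gurumoorthy and Rajwade \cite{Patil} proposed to measure Poisson noise by the square root of the Jensen-Shannon divergence $J$. Following them, we abbreviate the divergence as JSD and its square root as SQJSD. The SQJSD is a metric, its balls are convex, and the expected value of $J(y,\Phi x)$ is $O(N)$ at every intensity. From these facts they derived an $\ell_2$ error bound for a random binary matrix. They left open the derivation of lower bounds, and of bounds that do not need the exact flux $\|x\|_1$.

This raises a more basic question. Is the SQJSD only a convenient tool for certain upper bounds, or does it determine the minimax error? The difficulty is that an inverse problem has two unrelated geometries. The data distinguish signals through $\sqrt{J(\Phi x,\Phi z)}$, whose balls change shape with their centre, while the error is measured by $\|x-z\|$. Classical theory gives the answer when the two geometries agree \cite{LeCam,Birge,YangBarron}, and when the seminorm is the absolute value of one linear functional \cite{DonohoLiu,JN2009}. Image reconstruction usually belongs to neither case.

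\subsection{Main Contributions}
Define the \emph{packing radius}
\begin{equation}
\delta\triangleq\sup\Big\{\min_{1\le j<k\le M}\|x_j-x_k\|:\
\begin{array}{l}M\ge2,\quad x_0,x_1,\dots,x_M\in\X,\\ J(\Phi x_j,\Phi x_0)\le\log M\ \textrm{ for all } j\end{array}\Big\}.
\label{eq:delta}
\end{equation}
This is a purely metric quantity. We prove that for every convex $\X$ with flux at most $I$, every $\Phi$ as above and every seminorm,
\begin{equation}
\frac{\delta}{C\log 2N}\ \le\ R\ \le\ C\,\delta\,\log^2\big(2+\min(N,I)\big).
\label{eq:main}
\end{equation}
Throughout, logarithms are natural and $C$ denotes a universal constant whose value may change. The result has the following features.
\begin{enumerate}
\item It needs no restricted isometry or eigenvalue condition, no lower bound on the intensities, no symmetry of $\X$ and no knowledge of the exact flux. The ratio of the two bounds is $O(\log^32N)$, whatever the signal dimension and the light level.
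\item The lower bound is an application of Fano's inequality. The main contribution is the upper bound. It says that, up to logarithms, packings are the only obstruction to reconstruction over a convex class.
\item It compares instruments. If one matrix gives a larger JSD than another on every pair of signals, then it is at least as good, up to logarithms, for every convex class and every norm. A converse also holds.
\item Minimax bounds for convex classes under Gaussian noise transfer to Poisson noise with a logarithmic loss, provided the Gaussian variances dominate the intensities. No normal approximation of the counts is required.
\end{enumerate}
These results are information-theoretic. Our estimator handles sets of exponential size, and we make no claim of tractability.

\subsection{Organization of the Paper}
Section \ref{sec:main} states the main result, and Section \ref{sec:examples} gives examples that show its limits. Section \ref{sec:prior} discusses earlier work. Section \ref{sec:other} treats Gaussian noise and independent samples, and Section \ref{sec:conclusion} concludes. The theorems and corollaries are proved in Section \ref{sec:proofs}, and the lemmas in Section \ref{sec:supp}.

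\section{Main Result}
\label{sec:main}
\subsection{Sensing Matrices and Signal Classes}
We use one framework for discrete and continuous detectors. An \emph{affine model} consists of a non-empty convex set $\X$ in a real vector space with a seminorm $\|\cdot\|$, and an affine map $x\mapsto u_x$ from $\X$ to the non-negative integrable functions on a measure space $(\mathcal Y,\nu)$. The observation $y$ is a Poisson point process with intensity $u_x$. We write $\ip{\alpha}{u}=\int\alpha u\,d\nu$, and $\ip{\alpha}{y}$ for the sum of $\alpha$ over the points of $y$. The model is \emph{bounded} if one integrable function dominates every $u_x$.

The main case is $\mathcal Y=\{1,\dots,N\}$ with counting measure and $u_x=\Phi x$, and the reader may keep it in mind throughout. In any affine model, $\delta$ is defined by Eqn.~\ref{eq:delta} with $u_x$ in place of $\Phi x$. Estimators may be randomized. In particular, by assigning each photon at random to one of $T$ groups, an estimator can split $y$ into $T$ independent observations of intensity $u_x/T$.

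Let $\F$ be the set of linear functionals $f$ with $|f(z)|\le\|z\|$ for all $z$. By the Hahn-Banach theorem, $\|z\|=\sup_{f\in\F}f(z)$.

\subsection{The Jensen-Shannon Divergence and its Affine Minorants}
The JSD, the triangular discrimination and the generalized Kullback-Leibler divergence are
\begin{gather*}
J(u,v)\triangleq\frac12\int\Big(u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}\Big)d\nu,\\
\Delta(u,v)\triangleq\int\frac{(u-v)^2}{u+v}\,d\nu,\qquad
G(u,v)\triangleq\int\Big(u\log\frac uv-u+v\Big)d\nu,
\end{gather*}
with $0\log0=0/0=0$. All three are jointly convex and homogeneous of degree one. The quantity $G(u,v)$ is the Kullback-Leibler divergence between Poisson observations of intensities $u$ and $v$. The first lemma collects known facts \cite{Endres,Topsoe,YangBarron}.

\medskip\noindent
\textbf{Lemma 1:} The SQJSD is a metric, and $\Delta/4\le J\le\Delta/2$. If $u\le Vv$ with $V\ge1$, then $G(u,v)\le24\log(2V)\,J(u,v)$.

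\medskip\noindent
\textbf{Lemma 2:} Let $u$ and $u'$ be affine models on the same class, with the same seminorm and with packing radii $\delta$ and $\delta'$. If $\kappa\ge1$ and $J(u_x,u_z)\le\kappa J(u'_x,u'_z)$ for all $x,z\in\X$, then $\delta'\le\kappa\delta$.

\medskip
The next lemma turns a bound on packings of signals into an approximation of functionals. Its proof adapts the convexified packing argument of Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{AMST}.

\medskip\noindent
\textbf{Lemma 3:} Consider an affine model with $0<\delta<\infty$. For every $p\in\X$ and every integer $M\ge2$ there is a set $\G(p,M)\subset\F$ of at most $M^4$ functionals, with $\G(p,2)=\{0\}$, that has the following property. For every $f\in\F$ there is $\lambda\in\conv\G(p,M)$ such that
\begin{equation}
|(f-\lambda)(x-p)|\le5\delta\Big(1+\frac{J(u_x,u_p)}{\log M}\Big)\qquad\textrm{for all }x\in\X.
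\label{eq:approx}
\end{equation}

It is tempting to apply Eqn.~\ref{eq:approx} with a preliminary estimate $p$ of $x$. This fails, because the smallest attainable value of $J(u_x,u_p)$ can be far larger than $\log M$. However, the expression $(f-\lambda)(x-p)$ is affine in $x$, and affine minorants of the JSD are much easier to control than the JSD itself.

\medskip\noindent
\textbf{Theorem 1:} Consider a bounded affine model with $J(u_x,u_z)\le D$ for all $x,z\in\X$, where $D\ge1$. Let $S$ be a non-empty finite set. For each $s\in S$ and $p\in\X$, let $g_{s,p}$ be an affine function on $\X$ such that
\[
g_{s,p}(x)\le J(u_x,u_p)\qquad\textrm{for all }x\in\X.
\]
Put $T=\lceil200D^2\rceil$. There is a randomized rule, with finitely many possible outputs, that maps $y$ to points $p_1,\dots,p_T\in\X$ such that for every true signal $x\in\X$ and every $\beta\in(0,1)$,
\begin{equation}
\Pr\Big(\max_{s\in S}\frac1T\sum_{t=1}^Tg_{s,p_t}(x)\le4\log\frac{4|S|}{\beta}\Big)\ge1-\beta.
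\end{equation}

Two aspects of this statement matter later.
\begin{enumerate}
\item The function $g_{s,p}$ may depend on $p$ in an arbitrary way. This is how we handle the signal dependence of the noise, and the change in the shape of $\X$ from one point to another.
\item The diameter $D$ affects only the number of points $T$. The bound itself depends on neither $D$ nor the number of detectors.
\end{enumerate}

\subsection{Theorem on Reconstruction Error Bounds}
\noindent
\textbf{Theorem 2:} Let $\Phi\in\mathbb{R}^{N\times m}$ be non-negative and flux-preserving, let $\X\subset\mathbb{R}^m_{\ge0}$ be non-empty and convex, and let $\|\cdot\|$ be any seminorm. Put $I=\sup_{x\in\X}\|x\|_1$, which may be infinite, and define $\delta$ by Eqn.~\ref{eq:delta}.
\begin{enumerate}
\item For every $\beta\in(0,1/4]$ there is an estimator $\hat x$ with values in $\X$ such that, for every $x\in\X$,
\begin{equation}
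\Pr\Big(\|\hat x-x\|\le C\,\delta\,\log^2\frac{1+\min(N,I)}{\beta}\Big)\ge1-\beta.
\end{equation}
\item The minimax error satisfies $R\ge\delta/(C\log2N)$.
\end{enumerate}
In particular, Eqn.~\ref{eq:main} holds.

\medskip
We comment on the theorem and its proof.
\begin{enumerate}
\item The estimator first restricts $\X$ to an SQJSD ball around the data, as in \cite{Patil}. It then estimates $f(x)$ for all $f\in\F$ in logarithmically many stages. Each stage uses Lemma 3 and Theorem 1 to replace the current functionals by convex combinations of a new family, with $M$ replaced by $\sqrt M$. The last family is $\{0\}$.
\item Convex combinations do not amplify errors, so the errors of the stages add up. The number of stages accounts for one logarithm, and the division of the photons among them accounts for the other.
\item The theorem applies to the class in Eqn.~\ref{eq:class} for every basis $\Psi$. Since seminorms are allowed, it also covers the error on a region of interest, or in any list of linear features. It does not apply to the non-convex class of exactly sparse signals.
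\end{enumerate}

One consequence is that the JSD is the right criterion for comparing instruments. Write $R(\Phi)$ for the minimax error obtained with $\Phi$.

\medskip\noindent
\textbf{Corollary 1:} Let $\Phi$ and $\Phi'$ be non-negative flux-preserving matrices with $m$ columns and at most $N$ rows, and let $\kappa\ge1$.
\begin{enumerate}
\item If $J(\Phi x,\Phi z)\le\kappa J(\Phi'x,\Phi'z)$ on a convex class $\X\subset\mathbb{R}^m_{\ge0}$, then $R(\Phi')\le C\kappa\log^3(2N)\,R(\Phi)$ on $\X$, for every seminorm.
\item Conversely, let $x,z\in\mathbb{R}^m_{\ge0}$. If $R(\Phi')\le\kappa R(\Phi)$ in the $\ell_2$ norm on the segment $[tx,tz]$ for every $t>0$, then $J(\Phi x,\Phi z)\le160\kappa^2J(\Phi'x,\Phi'z)$.
\end{enumerate}

\section{Examples}
\label{sec:examples}
In the following examples $N$ is large.

\medskip\noindent
\textbf{Example 1: the upper bound needs a factor of order $\log N$.} Let $\Phi$ be the identity, $\X=[0,1]^N$ and $\|x\|=\sum_i|x_i|/i$.

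We first show that $\delta\le18$. Take points as in Eqn.~\ref{eq:delta} and put $h=\log M$. Lemma 1 gives $\|x_j-x_0\|_2^2\le8h$. If $h<6$, the Cauchy-Schwarz inequality bounds all distances by $18$. Otherwise let $k=\lfloor h/2\rfloor\ge h/3$. The coordinates $i>k$ contribute at most $2\sqrt{8h/k}\le10$ to any distance. For $i\le k$, cut the $i$th coordinate range into $\lceil\sqrt{k/i}\rceil$ equal intervals. This gives at most $2^k(k^k/k!)^{1/2}\le(2\sqrt e)^k<M$ boxes, so two of the points share a box. Their first $k$ coordinates contribute at most $\sum_{i\le k}(ik)^{-1/2}\le2$ to their distance.

Now let the $x_i$ be independent fair bits. They remain independent given $y$, and when $y_i=0$ each value of $x_i$ has conditional probability more than $1/4$. Round any estimate to a vector of bits, and let $Z$ be the sum of $1/i$ over the wrong bits. The error of the estimate is at least $Z/2$. Given $y$ and the estimate, $Z$ has variance at most $1$ and mean at least $\frac14\sum_{i:y_i=0}1/i$. The last sum has mean at least $\frac12\log N$ and variance at most $1$. By Chebyshev's inequality, $R\ge(\log N)/C$.

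\medskip\noindent
\textbf{Example 2: the lower bound must lose a factor of order $\sqrt{\log N}$.} Let $\Phi$ be the identity, $I=\log N$ and $\X=\{x\succeq0:\|x\|_1\le I\}$, with the $\ell_2$ norm. The points $x_0=0$ and $x_j=Ie_j$, $1\le j\le N$, give $\delta\ge\sqrt2\,I$. The estimator $\hat x=y$ has mean squared error at most $I$, so $R\le2\sqrt I$.

\medskip\noindent
\textbf{Example 3: convexity cannot be dropped.} Let $N$ be even, let $\Phi$ map $(z,b)\in\mathbb{R}^N\times\mathbb{R}$ to $z$, and use the seminorm $|b|$. Let $z_A$ spread the flux $N^{1/4}$ uniformly over a set $A$ of detectors. The class consists of $(z_{\{1,\dots,N\}},0)$ and of all $(z_A,1)$ with $|A|=N/2$.

A packing with positive separation has $M=2$, with one signal of each kind. Their JSD is at least $N^{1/4}/8$, whereas Eqn.~\ref{eq:delta} and the triangle inequality would bound it by $4\log2$. Hence $\delta=0$. On the other hand, take $A$ uniformly at random. With probability $1-o(1)$, no detector receives two photons. Given this event and the photon count, the set of detectors hit is uniformly distributed for both values of $b$. So the two laws of $y$ are at total variation distance $o(1)$, and $R=1/2$.

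\section{Relation to Prior Work}
\label{sec:prior}
\subsection{Comparison with bounds for Poisson inverse problems}
Upper bounds for compressive systems are derived in \cite{Raginsky,Patil,Hunt}. Minimax lower bounds are given in \cite{Jiang} for sparse signals and in \cite{LiRaskutti} for $\ell_q$ balls. These concern the $\ell_2$ norm, and matrices whose entries are of comparable size and which satisfy isometry or eigenvalue conditions. The bounds of \cite{Jiang} match at high intensity but not at low intensity. Minimax Frobenius bounds for low-rank matrices appear in \cite{McRae}. Several of these works provide tractable estimators or treat non-convex classes, which we do not. Theorem 2 instead removes the restrictions on the matrix, the norm and the intensity, for all convex classes.

\subsection{Comparison with methods based on a modulus of continuity}
For one linear functional on a convex class, two-point lower bounds are tight up to constants under mild conditions. This is the theory of Donoho and Liu \cite{DonohoLiu}, developed further by Juditsky and Nemirovski \cite{JN2009}, who include Poisson observations, and by Polyanskiy and Wu \cite{PW}. It corresponds to $M=2$ in Eqn.~\ref{eq:delta}.

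For vector targets, linear and polyhedral estimates are tractable and nearly minimax under Gaussian noise when the class and the dual unit ball have special forms, such as ellitopes \cite{JNbook}. Polyhedral estimates also give upper bounds under Poisson noise \cite{JNbook,JN2026}. We are not aware of an earlier characterization for arbitrary convex classes and arbitrary norms, under either noise model.

\subsection{Comparison with methods based on metric entropy}
Le Cam \cite{LeCam}, Birg\'e \cite{Birge}, and Yang and Barron \cite{YangBarron} relate minimax rates to entropy when the loss is comparable to the information metric. For convex classes, characterizations up to constants are known in the Gaussian sequence model with Euclidean loss \cite{Neykov}, and for bounded densities with $L_2$ loss \cite{SN}. In their settings these results are sharper than ours. Their estimators locate the signal in smaller and smaller balls of the information metric. For a general norm, the error may be governed by balls much smaller than any in which the signal can be located. Theorem 1 overcomes this obstacle.

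Our proof borrows three ideas. The first is chaining \cite{Dudley}. The second is the duality of convexified packing \cite{AMST}, which holds without any dependence on the dimension. The third is forecasting against tests that depend on the forecast itself, as in defensive forecasting \cite{VTS} and forecast hedging \cite{FosterHart}. What is new is their combination through the affine minorants of the JSD.

\section{Relation between Poisson Noise and Other Observation Models}
\label{sec:other}
The same characterization holds in two other standard models. In each, the minimax error is defined as in Eqn.~\ref{eq:R}, for an arbitrary seminorm.

\medskip\noindent
\textbf{Theorem 3:}
\begin{enumerate}
\item Let $x\mapsto P_x$ be an affine map from a convex set $\X$ to the probability measures on a measurable space. Suppose that $P_x\le VP_{x_*}$ for some $x_*\in\X$, some $V\ge1$ and all $x\in\X$. Let $R_n$ be the minimax error from $n$ independent samples of $P_x$. Let $\delta_n$ be defined by Eqn.~\ref{eq:delta} with the constraint $nJ(P_{x_j},P_{x_0})\le\log M$. Then
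\[
\frac{\delta_n}{C\log(2nV)}\le R_n\le C\,\delta_n\log^2(2n).
\]
\item Let $\X\subset\mathbb{R}^m$ be non-empty, bounded and convex, and let $A\in\mathbb{R}^{N\times m}$. Let $R_A$ be the minimax error from $Ax+\xi$, where $\xi$ is standard Gaussian. Let $\delta_A$ be defined by Eqn.~\ref{eq:delta} with the constraint $\|A(x_j-x_0)\|_2^2\le\log M$. Then
\[
\delta_A/4\le R_A\le C\,\delta_A\log^2(2N).
\]
\end{enumerate}

The first part allows infinite-dimensional classes. Under its domination condition, it covers the estimation of a density in total variation, and of a mixing distribution in any norm. The second part leads to a comparison of Poisson and Gaussian noise.

\medskip\noindent
\textbf{Corollary 2:} In the setting of Theorem 2, let $\X$ be bounded, and suppose that $(\Phi x)_i\le\sigma_i^2$ on $\X$, where $\sigma_i>0$. Let $R_{\rm Gauss}$ be the minimax error when $\Phi x$ is instead observed in independent Gaussian noise of variances $\sigma_i^2$. Then
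\[
R\le C\log^2\big(2+\min(N,I)\big)\,R_{\rm Gauss}.
\]
If also $(\Phi x)_i\ge\sigma_i^2/\kappa$ on $\X$ for all $i$, then $R_{\rm Gauss}\le C\kappa\log^3(2N)\,R$.

\medskip
For the matrices of \cite{Raginsky,Patil}, whose entries are $0$ or $1/N$, the first inequality applies with $\sigma_i^2=I/N$. If the entries lie in $[1/(2N),1/N]$, as in \cite{Jiang}, and $\|x\|_1=I$ on $\X$, then both inequalities apply with $\kappa=2$. This remains true when $I\ll N$, so that almost every count is zero.

\section{Conclusion}
\label{sec:conclusion}
For convex signal classes, the SQJSD between noiseless measurements determines the minimax reconstruction error in every norm, up to a factor $O(\log^32N)$. Up to this factor, the analysis of a photon-counting system over such a class is a packing problem.

Several questions remain. The best exponent of the logarithm lies between $1$ and $2$ in the upper bound, and between $1/2$ and $1$ in the lower bound. A characterization up to constants would have to combine different values of $M$, as Example 1 suggests. It would also be useful to identify further classes and norms for which the packing radius is attained in polynomial time.

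\section{Appendix}
\label{sec:proofs}
We use the following minimax theorem \cite{Fan}. Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a convex set. If $F:\mathcal A\times\mathcal B\to\mathbb{R}$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$.

\subsection{Proof of Theorem 1}
By absorbing the dominating function into $\nu$, we may assume that $\nu$ is finite and $0\le u_x\le1$. This changes neither the observations nor the divergences. In $L_2(\nu)$, bounded closed convex sets are weakly compact, and continuous convex functions are weakly lower semicontinuous.

\begin{enumerate}
\item \emph{From minorants to test functions.} Define
\begin{gather*}
Q(\alpha;u,v)\triangleq\ip{\alpha}{u-v}-\ip{\alpha^2}{u+v},\\
\mathcal A_p\triangleq\{\alpha:\ |\alpha|\le\tfrac12,\ \ip{\alpha^2}{u_p}\le D\}.
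\end{gather*}
The maximum of $Q(\cdot\,;u,v)$ is $\Delta(u,v)/4$. It is attained at $\alpha=(u-v)/(2(u+v))$, for which $\ip{\alpha^2}{v}\le\Delta(u,v)/4\le J(u,v)$. Hence Lemma 1 gives
\[
g_{s,p}(x)\le J(u_x,u_p)\le2\max_{\alpha\in\mathcal A_p}Q(\alpha;u_x,u_p).
\]
The function $g_{s,p}(x)-2Q(\alpha;u_x,u_p)$ is affine in $x$, and is convex and continuous in $\alpha$. By the minimax theorem there is a single $\alpha_{s,p}\in\mathcal A_p$ such that
\begin{equation}
g_{s,p}(x)\le2Q(\alpha_{s,p};u_x,u_p)\qquad\textrm{for all }x\in\X.
\label{eq:dual}
\end{equation}

\item \emph{A uniform bound.} Put $d=(u-v)^2/(u+v)$. Since $(u-v)^2\le d\,(2v+|u-v|)$, we have $|u-v|\le d+\sqrt{2dv}$ pointwise. Also $|e^\alpha-1|\le2|\alpha|\le1$ when $|\alpha|\le\frac12$, and $\Delta(u_x,u_p)\le4D$. By the Cauchy-Schwarz inequality, for $x,p\in\X$ and $\alpha\in\mathcal A_p$,
\begin{equation}
|\ip{e^\alpha-1}{u_x-u_p}|\le4D+2\sqrt{2\cdot4D\cdot D}\le10D.
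\label{eq:range}
\end{equation}

\item \emph{A randomized forecast.} For a probability vector $w$ on $S$, put $c_p=\sum_sw_s(e^{\alpha_{s,p}}-1)$, so that $|c_p|\le1$. We claim that there is a finitely supported distribution $\zeta_w$ on $\X$ with
\begin{equation}
E_{p\sim\zeta_w}\ip{c_p}{u_x-u_p}\le1/T\qquad\textrm{for all }x\in\X.
\label{eq:forecast}
\end{equation}
Let $U$ be the closure of $\{u_x:x\in\X\}$ in $L_2(\nu)$. It is convex and weakly compact. With $\zeta$ ranging over finitely supported distributions, the minimax theorem gives
\[
\inf_\zeta\max_{u\in U}E_{p\sim\zeta}\ip{c_p}{u-u_p}=\max_{u\in U}\inf_{p\in\X}\ip{c_p}{u-u_p}\le0.
\]
The inequality holds because $u_p$ can be taken arbitrarily close to $u$. Thus Eqn.~\ref{eq:forecast} can even be met with $1/(2T)$ on the right. By Eqn.~\ref{eq:range}, such a distribution satisfies Eqn.~\ref{eq:forecast} for all weights near $w$. The simplex is compact, so we may take $w\mapsto\zeta_w$ to be Borel with finitely many values.

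\item \emph{The rule.} Split $y$ into independent observations $y_1,\dots,y_T$ of intensity $u_x/T$. Start with $W_s(0)=1$ for all $s$. At time $t$, let $w$ be proportional to $(W_s(t-1))_{s\in S}$, draw $p_t$ from $\zeta_w$, and set
\[
W_s(t)=W_s(t-1)\exp\Big(\ip{\alpha_{s,p_t}}{y_t}-\frac1T\ip{e^{\alpha_{s,p_t}}-1}{u_{p_t}}\Big).
\]
The rule does not use $x$, and it has finitely many possible outputs.

\item \emph{Two expectations.} For bounded $\alpha$ we have $E\exp\ip{\alpha}{y_t}=\exp(\ip{e^\alpha-1}{u_x}/T)$. So, given the past and $p_t=p$, the factor multiplying $W_s(t-1)$ has mean
\[
\exp\Big(\frac1T\ip{e^{\alpha_{s,p}}-1}{u_x-u_p}\Big)\le1+\frac1T\ip{e^{\alpha_{s,p}}-1}{u_x-u_p}+\frac{100D^2}{T^2}.
\]
Here we used Eqn.~\ref{eq:range} and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Average over $s\sim w$ and $p\sim\zeta_w$, and apply Eqn.~\ref{eq:forecast}. This yields
\[
E\sum_sW_s(T)\le|S|\big(1+101D^2/T^2\big)^T\le2|S|.
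\]
The same formula for exponential moments shows that
\[
Z_s\triangleq\prod_{t=1}^T\exp\Big(-\ip{\alpha_{s,p_t}}{y_t}-\frac1T\ip{e^{-\alpha_{s,p_t}}-1}{u_x}\Big)
\]
has mean one. By Markov's inequality, with probability at least $1-\beta$, all the $W_s(T)$ and all the $Z_s$ are at most $4|S|/\beta$.

\item \emph{Conclusion.} The terms $\ip{\alpha_{s,p_t}}{y_t}$ cancel in the product $W_s(T)Z_s$. Using $e^{\pm\alpha}-1\le\pm\alpha+\alpha^2$ and then Eqn.~\ref{eq:dual}, we get
\[
\log\big(W_s(T)Z_s\big)\ge\frac1T\sum_tQ(\alpha_{s,p_t};u_x,u_{p_t})\ge\frac1{2T}\sum_tg_{s,p_t}(x).
\]
On the event of Step 5, the left side is at most $2\log(4|S|/\beta)$ for every $s$. $\Box$
\end{enumerate}

\subsection{Proof of Theorem 2}
We first prove the following claim.

\medskip\noindent
\textbf{Claim:} In a bounded affine model with $J(u_x,u_z)\le D$ for all $x,z$, where $D\ge1$, and for every $\beta\in(0,1)$, some estimator with values in $\X$ has error at most $C\delta\log^2(2D/\beta)$ with probability at least $1-\beta$, for every $x\in\X$.

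\medskip
There is nothing to prove if $\delta=\infty$. If $\delta=0$, then Eqn.~\ref{eq:delta} with $M=2$, applied to a short piece of any segment, shows that $\X$ has diameter zero. So assume that $0<\delta<\infty$.

\begin{enumerate}
\item \emph{The stages.} Let $K\ge1$ be the least integer with $2^K\log2\ge D$, and put $M_k=2^{2^{K-k}}$ for $0\le k\le K$. Then $\log M_0\ge D$, $M_{k-1}=M_k^2$ and $M_K=2$. Let $T=\lceil200D^2\rceil$, and split $y$ into $K$ independent parts of intensity $u_x/K$.

Starting from $\F_0=\F$, stage $k$ will produce a set $\F_{k+1}\subset\F$ with $|\F_{k+1}|\le TM_k^4$. For each $f\in\F_k$ it will also produce a functional $\lambda_{k,f}\in\conv\F_{k+1}$ and a number $c_{k,f}$. We say that the stage succeeds if the true signal satisfies
\begin{equation}
|f(x)-\lambda_{k,f}(x)-c_{k,f}|\le\rho_k\qquad\textrm{for all }f\in\F_k,
\label{eq:stage}
\end{equation}
with the numbers $\rho_k$ given below.

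\item \emph{Stage $0$} uses no data. Fix $p\in\X$ and let $\F_1=\G(p,M_0)$. Take $\lambda_{0,f}$ from Lemma 3, and let $c_{0,f}=(f-\lambda_{0,f})(p)$. Since $D\le\log M_0$, Eqn.~\ref{eq:stage} holds with $\rho_0=10\delta$.

\item \emph{Stage $k$, for $1\le k\le K$.} Condition on the earlier stages. For $f\in\F_k$ and $p\in\X$, let $\lambda_{f,p}\in\conv\G(p,M_k)$ be given by Lemma 3. Take $S=\F_k\times\{+,-\}$ and
\[
g_{(f,\pm),p}(x)=\frac{\log M_k}{K}\Big(\pm\frac{(f-\lambda_{f,p})(x-p)}{5\delta}-1\Big).
\]
By Eqn.~\ref{eq:approx} and homogeneity, this affine function is at most $J(u_x/K,u_p/K)$. Apply Theorem 1 to the $k$th part of the data, with failure probability $\beta/K$, to obtain $p_1,\dots,p_T$. Define
\begin{gather*}
\F_{k+1}=\bigcup_t\G(p_t,M_k),\qquad\lambda_{k,f}=\frac1T\sum_t\lambda_{f,p_t},\\
c_{k,f}=\frac1T\sum_t(f-\lambda_{f,p_t})(p_t).
\end{gather*}
We have $|S|\le2TM_k^8$. Hence, with probability at least $1-\beta/K$, Eqn.~\ref{eq:stage} holds with
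\[
\rho_k=5\delta\Big(1+32K+\frac{4K\log(8KT/\beta)}{\log M_k}\Big).
\]

\item \emph{The estimator.} All stages succeed with probability at least $1-\beta$. Since $\sum_k1/\log M_k\le3$ and $K\le C\log2D$,
\[
\rho\triangleq\sum_{k=0}^K\rho_k\le C\delta\log^2(2D/\beta).
\]
Because $M_K=2$, we have $\F_{K+1}=\{0\}$, and the value of this functional is known. Now work backwards. Having estimated the values of the members of $\F_{k+1}$, estimate $f(x)$ for $f\in\F_k$ by $c_{k,f}$ plus the convex combination of those estimates that corresponds to $\lambda_{k,f}$. If all stages succeed, induction shows that this estimate has error at most $\sum_{j\ge k}\rho_j$.

We thus obtain numbers $\hat f$ with $|\hat f-f(x)|\le\rho$ for all $f\in\F$. Let $\hat x$ be any point of $\X$ with $|\hat f-f(\hat x)|\le\rho$ for all $f\in\F$, or a fixed point of $\X$ if there is none. The stages have finitely many possible outcomes, so this choice is measurable. If all stages succeed, then $x$ itself is such a point, and $\|\hat x-x\|=\sup_{f\in\F}f(\hat x-x)\le2\rho$. The Claim is proved.

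\item \emph{Localization.} Now let $u_x=\Phi x$, and split $y$ into independent parts $y'$ and $y''$ of intensity $u_x/2$. A Poisson variable $Y$ with mean $\mu$ satisfies $E[(Y-\mu)^2/(Y+\mu)]\le\min(1,2\mu)$. By Lemma 1 and flux preservation, $E\,J(y',u_x/2)\le\frac12\min(N,I)$. Put
\[
D=\frac{4(1+\min(N,I))}{\beta},\qquad\X'=\{z\in\X:\ J(y',u_z/2)\le D/4\}.
\]
By Markov's inequality, $x\in\X'$ with probability at least $1-\beta/2$. If $\X'$ is empty, output any point of $\X$.

Otherwise $\X'$ is convex, and the model $z\mapsto u_z/2$ is bounded on it. The triangle inequality gives $J(u_z/2,u_{z'}/2)\le D$ on $\X'$. By Lemma 2, the packing radius of this model is at most $2\delta$. Applying the Claim to $y''$ with failure probability $\beta/2$ proves the first part of the theorem. With $N$ in place of $\min(N,I)$, this argument applies to any affine model with $N$ detectors.
\end{enumerate}

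For the second part we use a standard form of Fano's inequality.

\medskip\noindent
\textbf{Lemma 4:} Suppose that $M\ge2$ signals of the class are at pairwise distance at least $d$. Suppose also that the Kullback-Leibler divergence from each of their observation laws to one fixed law is at most $\frac18\log M$. Then the minimax error is at least $d/2$.

\begin{enumerate}
\setcounter{enumi}{5}
\item \emph{The lower bound.} Take $x_0,\dots,x_M$ as in Eqn.~\ref{eq:delta}, with separation $d$. For each detector $i$, choose $j(i)\in\{1,\dots,M\}$ to maximize $(\Phi x_j)_i$, and let $z=\frac1N\sum_ix_{j(i)}\in\X$. With $V=N$, convexity gives
\begin{equation}
J(u_z,u_{x_0})\le\log M,\qquad u_{x_j}\le Vu_z\quad(1\le j\le M).
\label{eq:centre}
\end{equation}
By Lemma 1, $J(u_{x_j},u_z)\le4\log M$ and $G(u_{x_j},u_z)\le96\log(2V)\log M$. Let $\epsilon=1/(768\log2V)$ and $x'_j=z+\epsilon(x_j-z)\in\X$. By convexity, $G(u_{x'_j},u_z)\le\frac18\log M$. The points $x'_j$ have separation $\epsilon d$, so Lemma 4 gives $R\ge\epsilon d/2$. Taking the supremum over $d$ completes the proof. $\Box$
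\end{enumerate}

\subsection{Proof of Theorem 3}
\begin{enumerate}
\item Take $\nu=P_{x_*}$ and $u_x=n\,dP_x/d\nu$. This is a bounded affine model with packing radius $\delta_n$. An independent Poisson variable of mean $n/8$ exceeds $n$ with probability at most $1/8$. Outside this event, keeping that many samples simulates a Poisson process of intensity $u_x/8$. The Claim with $D=n$ and $\beta=1/8$, together with Lemma 2, gives the upper bound.

For the lower bound, repeat Step 6 with $z=(1-1/n)x_0+x_*/n$. The JSD of two probability measures is at most $\log2$, so $J(u_z,u_{x_0})\le\log2$ by convexity. Thus Eqn.~\ref{eq:centre} holds with $nV$ in place of $V$. The Kullback-Leibler divergence from $P_x^{\otimes n}$ to $P_z^{\otimes n}$ is $G(u_x,u_z)$, so the rest of the step is unchanged.

\item Take points as in the definition of $\delta_A$, and contract them towards $x_0$ by the factor $1/2$. The Gaussian Kullback-Leibler divergences to $x_0$ become at most $\frac18\log M$. Lemma 4 gives $R_A\ge\delta_A/4$.

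For the upper bound, put $u_x=\gamma\mathbf 1+\sqrt\gamma\,Ax$. For large $\gamma$, all its coordinates lie in $[\gamma/2,2\gamma]$ on $\X$. Then $\|A(x-z)\|_2^2\le16J(u_x,u_z)$ by Lemma 1. Contracting packings by the factor $1/4$ shows that this Poisson model has packing radius at most $4\delta_A$. By Step 5, it has an estimator with error at most $C\delta_A\log^2(2N)$ and failure probability at most $1/8$, where $C$ does not depend on $\gamma$.

Round $\gamma\mathbf 1+\sqrt\gamma(Ax+\xi)$ to the nearest vector of non-negative integers. By the local limit theorem for the Poisson distribution, the total variation distance between the law of this vector and $\textrm{Poisson}(u_x)$ tends to zero as $\gamma\to\infty$, uniformly on the bounded set $\X$. Choose $\gamma$ so that this distance is at most $1/8$, and apply the Poisson estimator to the rounded vector. $\Box$
\end{enumerate}

\subsection{Proofs of the Corollaries}
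The first part of Corollary 1 follows from Lemma 2 and Theorem 2. For the second, we may assume that $\Phi x\ne\Phi z$. Take any $t>0$ with $tJ(\Phi'x,\Phi'z)\le1/20$, and let $\ell=t\|x-z\|_2$. The total variation distance between $\textrm{Poisson}(u)$ and $\textrm{Poisson}(v)$ is at most $\|\sqrt u-\sqrt v\|_2\le2\sqrt{J(u,v)}$. Under $\Phi'$, this is less than $1/2$ for the two endpoints of the segment. Hence $R(\Phi')\ge\ell/2$.

Now put $u=t\Phi x$, $v=t\Phi z$ and $a=(u-v)/(u+v)$. At intensity $v+\theta(u-v)$ with $0\le\theta\le1$, the statistic $\ip{a}{y-v}/\Delta(u,v)$ has mean $\theta$ and variance at most $1/\Delta(u,v)$. Chebyshev's inequality gives $R(\Phi)\le2\ell/\sqrt{\Delta(u,v)}$. The hypothesis therefore implies that $\Delta(u,v)\le16\kappa^2$, and so $tJ(\Phi x,\Phi z)\le8\kappa^2$. Letting $t$ increase to its supremum proves the claim.

For Corollary 2, let $A=\operatorname{diag}(1/\sigma_i)\Phi$, so that $R_{\rm Gauss}=R_A$. By Lemma 1, $\|A(x-z)\|_2^2\le8J(\Phi x,\Phi z)$ on $\X$. Contracting packings gives $\delta\le\sqrt8\,\delta_A$. Under the additional hypothesis, $J(\Phi x,\Phi z)\le\kappa\|A(x-z)\|_2^2$, and the proof of Lemma 2 gives $\delta_A\le\kappa\delta$. Both inequalities now follow from Theorems 2 and 3. $\Box$

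\section{Supplemental Material}
\label{sec:supp}
\noindent
\emph{Proof of Lemma 1:} The triangle inequality for the square root of the integrand of $J$ is proved in \cite{Endres}. Minkowski's inequality extends it to $\sqrt J$. With $s=(u-v)/(u+v)$, the integrand equals
\[
\frac{u+v}{4}\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].
\]
The bracket is $\sum_{k\ge1}s^{2k}/(k(2k-1))$, which lies between $s^2$ and $(2\log2)s^2$. This gives $\Delta/4\le J\le\Delta/2$.

For the last claim, put $r=u/v\le V$. If $r\le2$, then $r\log r-r+1\le(r-1)^2\le3(r-1)^2/(r+1)$. If $r\ge2$, then $r\log r-r+1\le r\log V\le6\log V\,(r-1)^2/(r+1)$. Hence $G\le6\log(2V)\Delta\le24\log(2V)J$. $\Box$

\medskip\noindent
\emph{Proof of Lemma 2:} Let $x_0,\dots,x_M$ be admissible in the definition of $\delta'$. Then $J(u_{x_j},u_{x_0})\le\kappa\log M$. By convexity, the points $x_0+(x_j-x_0)/\kappa$ are admissible in the definition of $\delta$. Their separation is smaller by the factor $\kappa$. $\Box$

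\medskip\noindent
\emph{Proof of Lemma 3:} The set $B=\{x\in\X:J(u_x,u_p)\le\log M\}$ is convex. It does not contain $M$ points at pairwise distance more than $\delta$. So it is covered by at most $M-1$ closed balls of radius $\delta$. Each ball meets a segment of $B$ in a piece of length at most $2\delta$, and hence $B$ has diameter at most $2(M-1)\delta$. Moreover, the convex symmetric set $B-B$ is covered by at most $(M-1)^2$ cells of diameter at most $4\delta$.

Start with $f_0=0$. For as long as possible, choose $f_j\in\F$ such that
\[
\sup_{z\in B-B}(f_j-\lambda)(z)>5\delta\qquad\textrm{for every }\lambda\in\conv\{f_0,\dots,f_{j-1}\}.
\]
Apply the minimax theorem to the simplex of convex weights and to $B-B$. It gives $z_j\in B-B$ with
\[
f_j(z_j)>f_i(z_j)+5\delta\qquad\textrm{for all }i<j.
\]
Taking $i=0$ shows that $5\delta<f_j(z_j)\le2(M-1)\delta$. If $1\le i<j$ and $z_i,z_j$ lie in the same cell, then $f_j(z_j)>f_i(z_i)+\delta$. So each cell contains $z_j$ for at most $2(M-1)$ indices $j$. The process therefore stops with at most $1+2(M-1)^3\le M^4$ functionals, and with only $f_0$ if $M=2$. Let $\G(p,M)$ be the set of these functionals.

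Since the process has stopped, every $f\in\F$ has some $\lambda\in\conv\G(p,M)$ with $|(f-\lambda)(x-p)|\le5\delta$ for all $x\in B$. If $x\in\X\setminus B$, put $\theta=\log M/J(u_x,u_p)$. By convexity, $p+\theta(x-p)\in B$, and so $|(f-\lambda)(x-p)|\le5\delta/\theta$. This proves Eqn.~\ref{eq:approx}. $\Box$

\medskip\noindent
\emph{Proof of Lemma 4:} Suppose that the minimax error is less than $d/2$. Choosing the signal nearest to the estimate then identifies a uniformly random index with probability at least $3/4$. If the data are drawn from the fixed law instead, independently of the index, the same rule succeeds with probability $1/M$. By the data processing inequality,
\[
\frac34\log\frac{3M}{4}+\frac14\log\frac{1}{4(1-1/M)}\le\frac18\log M.
\]
For $M=2$, the left side exceeds $0.13$ and the right side is less than $0.09$. For $M\ge3$, the left side is at least $\frac34\log M-0.57>\frac18\log M$. In both cases we have a contradiction. $\Box$

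\end{document}
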